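# Fast Locality Sensitive Hashing with Optimal Sample Size under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) under the $l_2$ norm normally reads every coordinate of a vector. FastLSH (Tan et al., 2023) reads only $m$ sampled coordinates. We determine how small $m$ can be, both for FastLSH and for arbitrary data-independent hash families, which may choose their coordinates adaptively. We consider pairs whose difference has kurtosis at most $K$, in arbitrarily high dimension. One family must be sensitive with approximation factor $1+\epsilon$ at all radii in $[1,\Delta]$.

For $K\ge4$ and small $\epsilon$, FastLSH needs $(1+o(1))(K-1)/(8\epsilon)$ samples, whereas the optimum is $\Theta(K\min\{D,1/\epsilon\})$ with $D=\ln(\Delta/\epsilon)$. As $K,\Delta,1/\epsilon\to\infty$, the optimum is
$$(1+o(1))\,K\min\left\{\frac{2D}{1+24\epsilon D},\ \frac1{24\epsilon}\right\}.$$
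Thus the dependence on $\epsilon$ can be improved exponentially over a short range of radii. Over a long range, the sample size can be improved by a factor of three and no more. We also determine what a small sample costs in the LSH exponent.

## 1 Introduction

Nearest neighbor search asks for the data point closest to a query. In high dimension, a standard approach is LSH (Indyk & Motwani, 1998), in which near pairs collide more often than far pairs. The usual family for the $l_2$ norm is E2LSH (Datar et al., 2004), which rounds a Gaussian projection and takes $O(n)$ time per hash value in dimension $n$.

Sparse projections reduce this cost. They approximately preserve distances when the differences are spread over many coordinates (Li et al., 2006; Matoušek, 2008). A randomized Hadamard transform can enforce this condition (Ailon & Chazelle, 2009), an idea that Dasgupta et al. (2011) brought to LSH. Smola (2026) proves sparsity lower bounds for particular one-bit estimators built from such transforms.

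FastLSH (Tan et al., 2023) simply applies E2LSH to $m$ sampled coordinates. Its collision probability depends on both the mean $\mu$ and the variance $\sigma^2$ of the squared coordinate differences. Tan et al. show that the effect of $\sigma$ vanishes as $m\to\infty$. For finite $m$, they support the LSH property by moment comparisons and numerical evidence.

This leaves open how large $m$ must be, and whether another hash function could make do with fewer samples. The lower bounds of Motwani et al. (2007) and O'Donnell et al. (2014) concern the exponent of unrestricted families. We know of no published lower bound on the sample size of arbitrary hash functions in this setting.

**Our Contribution:** We answer both questions for pairs with $1+\sigma^2/\mu^2\le K$, in arbitrarily high dimension.

- We give an exact criterion for FastLSH to have the LSH property (Theorem 4.3).
- We design two families with $O(m)$ evaluation time and prove a matching lower bound for all data-independent families that read $m$ coordinates (Theorem 4.6). The bounds match up to absolute constants for $K\ge4$ and small $\epsilon$. They match up to $1+o(1)$ as $K,\Delta,1/\epsilon\to\infty$.
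- At a single radius, for $K\ge4$, small $\epsilon$ and $m\ge3K\ln(1/\epsilon)$, the best exponent is $1-\Theta(\min\{\epsilon,\epsilon^2m/K\})$ (Theorem 5.1). So FastLSH's sample size has the right order for reaching exponent $1-\Omega(\epsilon)$.
- For every approximation factor, if FastLSH strictly fails our criterion at kurtosis $K$, then no family with the same sample size works at kurtosis $3K$ over a sufficiently long range of radii (Theorem 5.2).

## 2 Preliminaries

Throughout, $g$ is a standard normal variable, $\chi$ is a uniform sign, and $K\ge2$ is an integer. We write $\lambda=m/K$.

### 2.1 Locality Sensitive Hashing

For $v\ne u$ in $\mathbb R^n$, the *kurtosis* of $x=v-u$ is
$$n\|x\|_4^4/\|x\|_2^4=1+\sigma^2/\mu^2 .$$
We call $x$, and the pair $(v,u)$, *$K$-spread* if this is at most $K$. The largest values tabulated by Tan et al. correspond to kurtosis between about 4 and 38, depending on the dataset.

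For a random hash function $h$, let $\delta(v,u)=\Pr[h(v)\ne h(u)]$. Given $c>1$, define
$$\delta_1(R)=\sup_{\|v-u\|_2\le R}\delta(v,u),\qquad \delta_2(R)=\inf_{\|v-u\|_2\ge cR}\delta(v,u),$$
where both extrema run over $K$-spread pairs.

**Definition 2.1.** For $1\le\Delta<\infty$, a family is *$(c,K,\Delta)$-sensitive* if $\delta_1(R)<\delta_2(R)$ for every $R\in[1,\Delta]$. Its *exponent* is $\rho=\ln p_1/\ln p_2$, where $p_i=1-\delta_i(1)$.

The case $\Delta=1$ is the usual condition $p_1>p_2$, restricted to spread pairs. Larger $\Delta$ requires one family to order distances across a range of scales, as E2LSH does.

### 2.2 Hashing with $m$ Probes

**Definition 2.2.** An *$m$-probe family* is a random function $h:\mathbb R^n\to\mathbb Z$ that, for each value of its random seed, is computed by reading at most $m$ coordinates. Each coordinate may be chosen using the values already read. All rules are jointly measurable in the seed and the input, and computation is otherwise unrestricted.

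Let $m^*(\epsilon,K,\Delta)$ be the least $m$ for which a $(1+\epsilon,K,\Delta)$-sensitive $m$-probe family exists in every dimension.

### 2.3 Bennett's Inequality

**Fact 2.3** (cf. Bennett, 1962). If $Z\ge0$, $EZ=1$ and $EZ^2\le K$, then for $z\ge0$,
$$Ee^{-zZ}\le1-(1-e^{-zK})/K.$$

This follows by applying Jensen's inequality, under the measure $Z\,dP$, to the convex decreasing function $y\mapsto(1-e^{-zy})/y$.

## 3 Fast LSH via Jittered Signs and Bucket Merging

### 3.1 The Jittered Family

Fix $\beta\in(0,1]$ and a width $w>0$. Independently draw uniform indices $I_1,\dots,I_m\in\{1,\dots,n\}$, weights $a_j=\sqrt{1-\beta}\,\chi_j+\sqrt\beta\,g_j$, and a uniform offset $b\in[0,w]$. Set
$$Y(v)=\sqrt{\frac nm}\sum_{j=1}^m a_jv_{I_j},\qquad h_w(v)=\left\lfloor\frac{Y(v)+b}{w}\right\rfloor .$$
FastLSH is the case $\beta=1$, up to a rescaling of the width. The fourth moment $Ea_j^4=1+4\beta-2\beta^2$ falls from 3 to 1 as $\beta\to0$, which is the source of the factor of three.

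### 3.2 The Merged Family

The second family uses very narrow buckets and merges them into two classes. Fix $\alpha\in[1/2,1]$ and $\theta>0$. Independently draw uniform $U,U'\in[0,1]$, a uniform $\vartheta\in[0,2\pi]$, and a symmetric stable variable $\Omega$ with $E\cos(\Omega y)=e^{-\theta|y|^{2\alpha}}$. With $j=h_w(v)$, output
$$\mathbf 1\left[(U+jU')\bmod1<\frac{1+\cos(\Omega wj+\vartheta)}2\right].$$
Comparing a random cosine with a random threshold is due to Raginsky & Lazebnik (2009). They use one threshold for all points, while here distinct buckets receive pairwise independent thresholds.

Both families take $O(m)$ operations on real numbers.

## 4 Theoretical Analysis

We first analyze the two families, then bound what an arbitrary family can do, and finally match the bounds.

### 4.1 Probability of Collision

Let $A_\alpha^-$ and $A_\alpha^+$ be the infimum and supremum of $E|Y(x)|^{2\alpha}$ over $K$-spread unit vectors in all dimensions. Both families are governed by the moment gap
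$$d_\alpha=c^{2\alpha}A_\alpha^--A_\alpha^+ .$$

**Lemma 4.1.**

(a) If $d_{1/2}>0$, the jittered family is $(c,K,\Delta)$-sensitive for all large $w$, and $\limsup_{w\to\infty}\rho\le A_{1/2}^+/(cA_{1/2}^-)$.

(b) The merged family has $\delta\le1/2$. As $w\to0$, uniformly over $K$-spread $x=v-u$,
$$4\delta(v,u)=1+E\big(1-e^{-\theta|Y(x)|^{2\alpha}}\big)-\pi_w(x)+o(1).$$
Here $\pi_w(x)\ge0$, and $\pi_w(x)\le e^{-\lambda}+o(1)$ when $\|x\|_2\ge1$.

(c) Suppose $\lambda\ge1$, $c^4\le2$, $d_\alpha>0$ and $24e^{-\lambda}<d_\alpha^2\Delta^{-2\alpha}$. Then the merged family is $(c,K,\Delta)$-sensitive for suitable $\theta$ and $w$.

*Proof.* See Appendix A.1.

Since $EY(x)^2=\|x\|_2^2$, we have $d_1=c^2-1$ for every $m$. For $\alpha<1$, sampling introduces a bias.

**Lemma 4.2.** Fix $\alpha\in[1/2,1)$ and $\beta\in(0,1]$. As $K,\lambda\to\infty$,
$$\frac{A_\alpha^+}{E|g|^{2\alpha}}\le1+\frac{o(1)}\lambda,\qquad \frac{A_\alpha^-}{E|g|^{2\alpha}}\ge1-\frac{\alpha(1-\alpha)(1+4\beta)+o(1)}{6\lambda}.$$

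*Proof.* See Appendix A.2.

### 4.2 The LSH Property of FastLSH

**Theorem 4.3.** Let $B\sim\mathrm{Bin}(m,1/K)$. FastLSH can be made $(c,K,\Delta)$-sensitive in every dimension, by a choice of width, if and only if
$$c\,E\sqrt{B/\lambda}>1.$$
For $c=1+\epsilon$, the least such $m$ is $(1+o(1))(K-1)/(8\epsilon)$ as $\epsilon\to0$, uniformly in $K$.

*Proof.* See Appendix A.3.

### 4.3 Limits of Arbitrary Families

For a probability measure $\nu$ on $[0,\infty]$, define its *profile* by
$$f(t)=\int(1-e^{-tz})\,d\nu(z)\quad(t>0),\qquad f(0)=0 .$$
We reduce every $m$-probe family to a profile. The use of Fourier weights and log-convexity follows O'Donnell et al. (2014), and the use of the triangle inequality for $\delta$ goes back to Charikar (2002).

Fix $m$, $K\ge4$, $c>1$, $\tau\in(3/K,1)$, $\gamma>c^2-1$ and $M\ge2$. Let $S$ have density proportional to $M-s$ on $[1,M]$, and put
$$W=\frac{1+\gamma}{m\tau}\mathrm{Bin}(m,\tau),\qquad q=(1-\tau)^m,\qquad q'=\frac12\exp\left(-\frac{m}{(K-3)(1-1/M)^2}\right).$$

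**Lemma 4.4.** If $n$ is large enough in terms of these parameters, every $m$-probe family on $\mathbb R^n$ has a measure $\nu$ whose profile satisfies, for all $t,R>0$,

(a) $f(4t)\le2f(t)$;

(b) $f(R^2)\le\delta_1(R)$ and $\delta_2(R)\le Ef(R^2W)$;

(c) $E\delta_2(S)\le\int\min\{1-q',(1+\gamma)zES^2\}\,d\nu(z)$.

*Proof.* See Appendix A.4.

A sample may miss every coordinate on which a far pair differs, so the profile needs some initial slope to make up the loss. Sampling noise penalizes curvature, so the slope cannot decay quickly. Yet (a) forbids sustained growth faster than $\sqrt t$. To quantify this conflict, set
$$V=\min\Big\{1,\ \inf_{z\ge0}E\big[(1-W)^2e^{z(1-W)}\big]\Big\},\qquad\kappa=2\gamma/V .$$

**Lemma 4.5.** Suppose the family in Lemma 4.4 is $(c,K,\Delta)$-sensitive. Then $r=f'(1)/f(1)$ is well defined and positive, and

(a) $q(1-r)<\gamma r$;

(b) if $\Delta\ge M$, then $q'(1-er)\le2eM^4\kappa r$;

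(c) if $\kappa\le\kappa_0<1/2$, then $r\le C(\kappa_0)\,\kappa\,\Delta^{-2(1-\kappa)}$.

*Proof.* See Appendix A.5.

### 4.4 The Optimal Sample Size

**Theorem 4.6.** Let $D=\ln(\Delta/\epsilon)$.

(a) There are absolute constants $c_0,\epsilon_0>0$ such that, for $K\ge4$, $0<\epsilon\le\epsilon_0$ and $\Delta\ge1$,
$$c_0K\min\{D,1/\epsilon\}\le m^*\le\lceil K\min\{2D+2,1/\epsilon\}\rceil .$$

(b) As $K,\Delta,1/\epsilon\to\infty$, at arbitrary relative rates,
$$m^*=(1+o(1))K\lambda^*,\qquad\lambda^*=\min\left\{\frac{2D}{1+24\epsilon D},\ \frac1{24\epsilon}\right\}.$$

*Proof.* See Appendix A.6.

There is a transition at $D=1/(24\epsilon)$. Below it, narrow merged buckets attain the optimum in (b). Above it, wide buckets with small jitter do.

## 5 Extension to the Exponent and to Other Approximation Factors

A logarithmic sample suffices for the LSH property, but it has a price in search efficiency.

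**Theorem 5.1.** Let $K\ge4$, $0<\epsilon\le\epsilon_0$ and $m\ge3K\ln(1/\epsilon)$. For all sufficiently large $n$, the infimum $\rho^*$ of the exponents of $(1+\epsilon,K,1)$-sensitive $m$-probe families on $\mathbb R^n$ satisfies
$$1-\rho^*=\Theta(\min\{\epsilon,\ \epsilon^2m/K\}),$$
with absolute implied constants.

*Proof.* See Appendix A.7.

The factor of three also has a form valid for every $c$ and $m$.

**Theorem 5.2.** Suppose $c>1$ and $c\,E\sqrt{B/\lambda}<1$, with $B$ as in Theorem 4.3. Then there is a $\Delta$ such that, for all large $n$, no $m$-probe family on $\mathbb R^n$ is $(c,3K,\Delta)$-sensitive.

*Proof.* See Appendix A.8.

## 6 Conclusion

For pairs of bounded kurtosis and approximation factors near one, we have determined how many coordinates a locality sensitive hash function must read. The answer depends on the range of radii, although the answer for FastLSH does not. Our leading constant requires $K,\Delta\to\infty$, and it remains open when either is bounded. The improvements are asymptotic, and we have not evaluated them experimentally.

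# Appendix

## A Proofs

For a $K$-spread unit vector $x$, let $Z=nx_{I_1}^2$, so that $EZ=1$ and $EZ^2\le K$. Let $\bar Z$ be the mean of $m$ independent copies of $Z$. When $\beta=1$, $Y(x)$ has the law of $g\sqrt{\bar Z}$.

For general $\beta$, we have $E\cos(\sqrt{2z}\,Y(x))=\phi(z)^m$, where $\phi(z)=E\cos(a_1\sqrt{2zZ/m})$. The Gaussian part of $a_1$ gives $|\phi(z)|\le Ee^{-\beta zZ/m}$. Hence, by Fact 2.3,
$$|\phi(z)|^m\le\exp\big(-\lambda(1-e^{-\beta z/\lambda})\big).\tag{1}$$

### A.1 Proof of Lemma 4.1

(a) The uniform offset gives $\delta(v,u)=E\min\{1,|Y(x)|/w\}$, which is nondecreasing under dilation of $x$. Since $y-y^2\le\min\{1,y\}\le y$,
$$\delta_1(R)\le RA_{1/2}^+/w,\qquad\delta_2(R)\ge cRA_{1/2}^-/w-c^2R^2/w^2 .$$
Both claims follow as $w\to\infty$.

(b) Let $J=h_w(v)-h_w(u)$. If $J=0$, the outputs agree. Otherwise the two thresholds are independent and uniform. The outputs then differ with probability $(1-C_vC_u)/2$, where $C_v,C_u$ are the two cosines. Averaging over $\vartheta$ and $\Omega$ gives
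$$4\delta(v,u)=\Pr[J\ne0]+E\big(1-e^{-\theta|wJ|^{2\alpha}}\big).$$
We have $|wJ-Y(x)|<w$, so replacing $wJ$ by $Y(x)$ costs a uniform $o(1)$.

Put $\pi_w(x)=\Pr[J=0]=E(1-|Y(x)|/w)_+$. The function $(1-|y|)_+$ is the characteristic function of a variable $\Xi$ with the Fejér density. For $\|x\|_2\ge1$, (1) therefore gives
$$\pi_w(x)\le E\exp\big(-\lambda(1-e^{-\beta\Xi^2/(2w^2\lambda)})\big)\longrightarrow e^{-\lambda}.$$

(c) For spread unit vectors, $EY^4\le3+3/\lambda\le6$, so $E|Y|^{4\alpha}\le6$. For near pairs, the expectation in (b) is at most $\theta R^{2\alpha}A_\alpha^+$. For far pairs, shrinking $x$ to length $cR$ and using $1-e^{-y}\ge y-y^2/2$ shows that it is at least
$$\theta(cR)^{2\alpha}A_\alpha^--6\theta^2R^{4\alpha}.$$
Take $\theta=d_\alpha\Delta^{-2\alpha}/12$. Uniformly in $R\in[1,\Delta]$,
$$4(\delta_2(R)-\delta_1(R))\ge\theta d_\alpha/2-e^{-\lambda}-o(1),$$
which is positive for small $w$. ∎

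### A.2 Proof of Lemma 4.2

The integral $\int_0^\infty(1-\cos(\sqrt{2z}\,y))z^{-1-\alpha}dz$ is a constant multiple of $|y|^{2\alpha}$. Consequently
$$\frac{E|Y(x)|^{2\alpha}}{E|g|^{2\alpha}}=1-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\big(\phi(z)^m-e^{-z}\big)z^{-1-\alpha}dz .$$
By (1), the range $z\ge\lambda^{1/3}$ contributes $O(e^{-\beta\lambda^{1/3}/2})=o(1/\lambda)$.

For $z\le\lambda^{1/3}$, Taylor's inequalities for the cosine give
$$0\le1-\frac zm\le\phi(z)\le1-\frac zm+\frac{(1+4\beta)Kz^2}{6m^2}.$$
Using $(1-z/m)^m\ge e^{-z}(1-z^2/m)$ and $z^2/\lambda\le\lambda^{-1/3}$, we obtain, uniformly in $x$,
$$-\frac{z^2e^{-z}}m\le\phi(z)^m-e^{-z}\le\frac{1+4\beta+o(1)}{6\lambda}z^2e^{-z}.$$
The lemma follows because $\int_0^\infty z^{1-\alpha}e^{-z}dz=(1-\alpha)\Gamma(1-\alpha)$ and $1/m=o(1/\lambda)$. ∎

### A.3 Proof of Theorem 4.3

Fact 2.3 gives $Ee^{-z\bar Z}\le Ee^{-zB/\lambda}$. Since $\sqrt y$ is a constant multiple of $\int_0^\infty(1-e^{-zy})z^{-3/2}dz$, we get
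$$E\sqrt{B/\lambda}\le E\sqrt{\bar Z}\le1.$$
Lemma 4.1(a) now proves sufficiency.

For necessity, let $K$ divide $n$. Take a near difference with all entries $1/\sqrt n$. Take a far difference with $n/K$ entries $c\sqrt{K/n}$ and all other entries zero. Both are $K$-spread. Their separation probabilities are $\psi(1)$ and $E\psi(c\sqrt{B/\lambda})$, where $\psi(s)=E\min\{1,s|g|/w\}$ is concave and increasing. If $cE\sqrt{B/\lambda}\le1$, Jensen's inequality gives $\delta_2(1)\le\delta_1(1)$ for every $w$.

For the asymptotics, Cauchy–Schwarz gives $(E\sqrt{B/\lambda})^2\le\Pr[B>0]\le1-4^{-\lambda}$. So the criterion forces $\lambda\to\infty$ as $\epsilon\to0$. The expansion
$$\sqrt y=1+\tfrac12(y-1)-\tfrac18(y-1)^2+O(|y-1|^3)$$
holds uniformly for $y\ge0$. It yields $E\sqrt{B/\lambda}=1-(K-1)/(8m)+O(\lambda^{-3/2})$, which proves the claim. ∎

For later use, $\sqrt y\ge(3y-y^2)/2$ gives $E\sqrt{B/\lambda}\ge1-1/(2\lambda)$. Thus
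$$\lambda\ge1/\epsilon\ge2\quad\Longrightarrow\quad(1+\epsilon)E\sqrt{B/\lambda}\ge1+\epsilon/4.\tag{2}$$

### A.4 Proof of Lemma 4.4

**Sparse frequencies.** Identify $[0,L)^n$ with a torus, and let $y$ be uniform on it. Put
$$\delta^L(x)=\Pr[h(y)\ne h((y+x)\bmod L)].$$
The triangle inequality gives $\delta^L(2x)\le2\delta^L(x)$. Bounding the probability of wrapping around gives $|\delta^L(x)-E_y\delta(y,y+x)|\le\|x\|_1/L$.

Fix the seed. The indicator of a bucket is a sum, over the possible probe sequences, of functions of at most $m$ coordinates. Its Fourier coefficients therefore vanish at frequencies with more than $m$ nonzero entries. By Parseval's identity, the squared absolute coefficients of all the buckets sum to one. Averaging these weights over the seed defines a random frequency $\xi$, with at most $m$ nonzero entries, such that
$$\delta^L(x)=E_\xi\big(1-\cos\langle\xi,x\rangle\big).$$

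**Test vectors.** Choose $s_0\in(0,1)$ so that $c_1=c/s_0^2$ satisfies $c_1^2<1+\gamma$. Choose $\tau_1\in(3/K,\tau)$, and let $\tau_2=1/(K-1)$. Let $X_0,X_1,X_2$ have i.i.d. coordinates distributed, respectively, as
$$\frac{s_0g}{\sqrt n},\qquad\frac{c_1s_0\,g\,\mathrm{Ber}(\tau_1)}{\sqrt{n\tau_1}},\qquad\frac{c_1s_0\,\chi\,\mathrm{Ber}(\tau_2)}{\sqrt{n\tau_2}} .$$
Their norms converge in probability to $s_0$, $c/s_0$ and $c/s_0$. Their kurtoses converge to $3$, $3/\tau_1$ and $K-1$, all less than $K$. So outside a bad event of probability $\eta_n\to0$, all three are $K$-spread, $\|X_0\|_2\le1$, and $\|X_1\|_2,\|X_2\|_2\ge c$. Put $\eta=\sqrt{3\eta_n}\ge\eta_n$.

Let $\nu_L$ be the law of $z=s_0^2\|\xi\|_2^2/(2n)$. Its profile is $f_L(t)=E\delta^L(\sqrt tX_0)$, which satisfies (a).

**Near pairs.** If $N$ is a centered Gaussian and $p=E\cos N$, then
$$E(1-\cos N)^2=(1-p)^2(3+2p+p^2)/2\le3(1-p)^2 .$$
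Apply Cauchy–Schwarz for each fixed $\xi$. It shows that the bad event contributes at most $\eta f_L(R^2)$ to $E\delta^L(RX_0)$. Hence
$$(1-\eta)f_L(R^2)\le\delta_1(R)+o_{L\to\infty}(1).\tag{3}$$

**Far pairs.** The function $\ell(s)=1-\tau_1+\tau_1e^{-s/\tau_1}$ is log-convex. Since $\xi$ has at most $m$ nonzero entries,
$$E_{X_1}\cos\langle\xi,RX_1\rangle=\prod_i\ell\Big(\frac{R^2c_1^2s_0^2\xi_i^2}{2n}\Big)\ge\ell\Big(\frac{R^2c_1^2z}m\Big)^m=Ee^{-R^2zW_1},$$
where $W_1=c_1^2\mathrm{Bin}(m,\tau_1)/(m\tau_1)$. Therefore
$$(1-\eta)\delta_2(R)\le Ef_L(R^2W_1)+o_{L\to\infty}(1).\tag{4}$$

Let $T$ have the symmetric triangular density on $[-M,M]$, whose characteristic function is nonnegative. Then $S$ has the law of $|T|$ conditioned on $|T|\ge1$, an event of probability $(1-1/M)^2$. It follows that $E(1-\cos\omega S)\le(1-1/M)^{-2}$ for every $\omega$.

Put $\omega_i=c_1s_0\xi_i/\sqrt{n\tau_2}$. We have $\ln(1-\tau_2s)\ge-s/(K-3)$ for $s\in[0,2]$, so Jensen's inequality gives
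$$E_{S,X_2}\cos\langle\xi,SX_2\rangle=E_S\prod_i\big(1-\tau_2(1-\cos\omega_iS)\big)\ge2q'.$$
Using also $1-\cos s\le s^2/2$, we obtain
$$(1-\eta)E\delta_2(S)\le\int\min\{1-2q',c_1^2zES^2\}\,d\nu_L(z)+o_{L\to\infty}(1).\tag{5}$$

**Removing the errors.** Let $L\to\infty$ along a sequence on which $\nu_L$ converges weakly to some $\nu_\infty$ on the compact space $[0,\infty]$. All the integrands above are continuous there. So (a) and (3)–(5) pass to the limit, for all $t$ and $R$.

Let $\nu$ be $(1-\eta)\nu_\infty$ plus an atom of mass $\eta$ at zero. Its profile satisfies (a) and the first half of (b). The remaining claims follow once we know that, for every $z\in[0,\infty]$,
$$1-Ee^{-zW_1}\le(1-\eta)^2(1-Ee^{-zW}),$$
$$\min\{1-2q',c_1^2zES^2\}\le(1-\eta)^2\min\{1-q',(1+\gamma)zES^2\}.$$
The second inequality clearly holds for small $\eta$.

For the first, note that $\tau(1-e^{-s/\tau})$ is strictly increasing in $\tau$ and in $s>0$. Thus the ratio $(1-Ee^{-zW})/(1-Ee^{-zW_1})$ exceeds one on $(0,\infty]$. It tends to $(1+\gamma)/c_1^2>1$ at zero, so by compactness its infimum exceeds one. Both inequalities therefore hold for large $n$, independently of the family. ∎

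### A.5 Proof of Lemma 4.5

Sensitivity and Lemma 4.4(b) give
$$f(t)<Ef(tW)\qquad(1\le t\le\Delta^2).\tag{6}$$

(a) Bound the concave function $f$ by its tangent at 1 on the event $W>0$. This gives
$$Ef(W)\le(1-q)f(1)+(\gamma+q)f'(1).$$
With (6), this shows $f'(1)>0$, hence $f(1)>0$, and proves (a).

**Curvature.** The function $H(z)=Ee^{z(1-W)}$ has $H(0)=1$, $H'(0)=-\gamma$ and $H''\ge V$ on $[0,\infty)$. An atom of $\nu$ at infinity contributes negatively to $Ef(tW)-f(t)$. Therefore
$$Ef(tW)-f(t)\le\int_{[0,\infty)}\Big(\gamma tz-\frac V2t^2z^2\Big)e^{-tz}d\nu(z)=\gamma tf'(t)-\frac V2t^2|f''(t)|.\tag{7}$$
Combining (6) and (7),
$$t|f''(t)|\le\kappa f'(t)\qquad(1\le t\le\Delta^2).\tag{8}$$

(b) Since $1\le S\le\Delta$, we have $Ef(S^2)\le E\delta_2(S)$. By Lemma 4.4(c),
$$0\le\int\Big[\min\{1-q',(1+\gamma)zES^2\}-E(1-e^{-S^2z})\Big]d\nu(z).$$
The integrand is at most $M^4(\gamma z+z^2)$ for $z\le1$, and at most $e^{-z}-q'$ for $z>1$. Using (8) and $\gamma\le\kappa$,
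$$q'\nu((1,\infty])\le eM^4\big(\gamma f'(1)+|f''(1)|\big)\le2eM^4\kappa f'(1).$$
Finally, $f(1)\le\nu((1,\infty])+ef'(1)$, which gives (b).

(c) Put $T=\kappa_0\Delta^2/\kappa\ge\Delta^2$. Concavity gives $r\le1$, which proves the claim if $T<4$. So assume $T\ge4$.

As a Laplace transform, $f'$ is log-convex, so $|f''|/f'$ is nonincreasing. By (8), this ratio is at most $\kappa/t$ on $[1,\Delta^2]$ and at most $\kappa/\Delta^2$ afterwards. Hence $t^{\kappa_0}f'(t)$ is nondecreasing on $[1,T]$, and
$$f'(T)\ge e^{-\kappa_0}\Delta^{-2\kappa}f'(1).$$
Let $t_0=T/4$ and $a=1-\kappa_0>1/2$. Compare $f'(t)$ with $f'(t_0)(t/t_0)^{-\kappa_0}$ on either side of $t_0$ and integrate:
$$f(4t_0)-f(t_0)\ge\frac{4^a-1}a\,t_0f'(t_0),\qquad f(t_0)\le f(1)+\frac{t_0f'(t_0)}a .$$
Now $f(4t_0)\le2f(t_0)$ and $f'(t_0)\ge f'(T)$ imply
$$f(1)\ge\frac{4^a-2}a\,t_0f'(t_0)\ge\frac{4^a-2}a\cdot\frac{\kappa_0e^{-\kappa_0}}{4\kappa}\,\Delta^{2-2\kappa}f'(1).\qquad∎$$

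### A.6 Proof of Theorem 4.6

**Upper bound in (a).** If $\lambda\ge1/\epsilon$, FastLSH works by (2). If $\lambda\ge2D+2$, apply Lemma 4.1(c) with $\alpha=1$ and $d_1\ge2\epsilon$, noting that $e^2>6$.

**Lower bound in (a).** Take $\tau=3.5/K\le7/8$ and $\gamma=3\epsilon$. Then $q\ge e^{-8m\tau}=e^{-28\lambda}$. We first show that, for an absolute constant $C$ and small $\epsilon_0$,
$$\kappa\le C\epsilon\lambda\qquad(1\le\lambda\le1/\epsilon).\tag{9}$$
The variable $N=\mathrm{Bin}(m,\tau)-m\tau$ has $EN^2\ge7\lambda/16$ and
$$EN^4\le3(EN^2)^2+EN^2\le6(EN^2)^2.$$
Hölder's inequality gives $E|N|\ge\sqrt{EN^2/6}$. Since $\gamma\sqrt\lambda\le3\sqrt\epsilon$,
$$E(1-W)_+\ge\frac{E|N|}{2m\tau}-\gamma=\Omega(\lambda^{-1/2}).$$
As $V\ge(E(1-W)_+)^2$, this proves (9).

Now let $m=\lfloor c_0K\min\{D,1/\epsilon\}\rfloor$. Choose $c_0$ small, and then $\epsilon_0$ small enough that $\lambda\ge1$. Suppose sensitive $m$-probe families exist in every dimension. Then (9) and Lemma 4.5(c), with $\kappa_0=1/4$, give $r\le1/(2\Delta)$. By Lemma 4.5(a),
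$$e^{-28c_0D}\le q<3\epsilon/\Delta=3e^{-D}.$$
This is false when $c_0\le1/56$ and $D>2\ln3$.

**Upper bound in (b).** It suffices to treat sequences along which $\epsilon D$ has a limit $\ell\in[0,\infty]$. If $\ell=0$, then $\lambda^*\sim2D$ and part (a) applies.

Otherwise fix $\beta\in(0,1)$ and put
$$\alpha=\max\{1/2,\ 1/(1+24\ell)\},\qquad m=\lceil(1+5\beta)K\lambda^*\rceil .$$
Then $\epsilon\lambda\to(1+5\beta)(1-\alpha)/12$, so Lemma 4.2 gives
$$\liminf\frac{d_\alpha}\epsilon\ge2\alpha E|g|^{2\alpha}\Big(1-\frac{1+4\beta}{1+5\beta}\Big)>0 .$$
If $\ell\ge1/24$, then $\alpha=1/2$ and Lemma 4.1(a) applies. If $0<\ell<1/24$, then $\ln(1/\epsilon)=o(D)$ and $\lambda\sim(1+5\beta)2\alpha\ln\Delta$, so Lemma 4.1(c) applies. Finally let $\beta\to0$.

**Lower bound in (b).** Fix $\zeta\in(0,1)$, and choose $M\ge2$ with $(1-1/M)^2>1-\zeta$. Suppose that $m=\lfloor(1-\zeta)K\lambda^*\rfloor$ probes suffice along a sequence of parameters. Then $\lambda\to\infty$ and $\epsilon\lambda\le(1-\zeta)/24$.

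Take $\tau=3/(K-1)$ and $\gamma=2\epsilon+2\epsilon^2$. We have $\operatorname{Var}W\sim1/(3\lambda)$ and $\gamma^2=o(\operatorname{Var}W)$. So $N=(1-W)/\sqrt{\operatorname{Var}W}$ converges in law to $g$.

For any nonnegative numbers $y_k\to y\in[0,\infty]$, Skorokhod's representation and Fatou's lemma give
$$\liminf EN^2e^{y_kN}\ge Eg^2e^{yg}\ge1,$$
where the middle term is infinite if $y=\infty$. Also $V\le\operatorname{Var}W+\gamma^2$. Thus $V\sim1/(3\lambda)$ and
$$\kappa\sim12\epsilon\lambda .$$

In particular, $\kappa\le1/2-\zeta/4$ eventually. Lemma 4.5(c) gives $r\to0$, and combining it with Lemma 4.5(b) yields
$$q'\le C(\zeta,M)\,\kappa^2\Delta^{-2(1-\kappa)}.$$
Take logarithms and use $\ln(1/\kappa)=\ln(1/\epsilon)-o(\lambda)$ to get
$$(1+o(1))(1-1/M)^{-2}\lambda\ge2(1-\kappa)D .$$
Substituting $\kappa\sim12\epsilon\lambda$, we conclude that
$$2D\le(1+o(1))\frac{\lambda(1+24\epsilon D)}{(1-1/M)^2}\le(1+o(1))\frac{1-\zeta}{(1-1/M)^2}\,2D .$$
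This contradicts the choice of $M$. ∎

### A.7 Proof of Theorem 5.1

**Constructions.** If $\epsilon\lambda\ge1$, FastLSH with wide buckets has $1-\rho=\Omega(\epsilon)$, by (2) and Lemma 4.1(a).

If $\epsilon\lambda<1$, use the merged family with $\alpha=\beta=1$ and $\theta=\epsilon\lambda/12$. At distance $s$, the expectation in Lemma 4.1(b) is $E\psi(s^2\bar Z)$, where $\psi(y)=1-(1+2\theta y)^{-1/2}$. This function is increasing and concave, with $|\psi''|\le3\theta^2$, and $\psi'\ge\theta/2$ on $[0,2]$.

Near pairs give at most $\psi(1)$. Since $\operatorname{Var}\bar Z\le1/\lambda$ and $c^4\le2$, far pairs give at least
$$\psi(c^2)-3\theta^2/\lambda\ge\psi(1)+\epsilon^2\lambda/16 .$$
As $e^{-\lambda}\le\epsilon^3$, we get $p_1-p_2=\Omega(\epsilon^2\lambda)$ for small $w$. Finally, $p_2\ge1/2$ implies $1-\rho\ge p_1-p_2$.

**Impossibility.** Apply Lemma 4.4 with $\tau=3.5/K$ and $\gamma=3\epsilon$. Put $P_1=1-f(1)$ and $P_2=1-Ef(W)$. Then $0<P_2\le p_2<p_1\le P_1<1$, so
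$$1-\rho\le\frac{\ln(P_1/P_2)}{\ln(1/P_2)} .$$
Two applications of Jensen's inequality give $P_2\ge\int e^{-(1+\gamma)z}d\nu\ge P_1^{1+\gamma}$. Hence $1-\rho\le3\epsilon$.

It remains to treat $\epsilon\lambda$ below a small absolute constant. There (9) and Lemma 4.5(c) give $f'(1)=O(\kappa(1-P_1))$. Since $\gamma z-Vz^2/2\le\gamma\kappa/4$, inequality (7) yields
$$P_1-P_2\le\min\{\gamma f'(1),\ \gamma\kappa P_1/4\}=O\big(\gamma\kappa P_1(1-P_1)\big).$$
Therefore $\ln(P_1/P_2)=O(\gamma\kappa(1-P_1))$. Also $\ln(1/P_2)\ge1-P_1$, so $1-\rho=O(\gamma\kappa)=O(\epsilon^2\lambda)$. ∎

### A.8 Proof of Theorem 5.2

By continuity, we can choose $\tau\in(1/K,1)$, $\gamma>c^2-1$ and $\alpha>1/2$ with $EW^\alpha\le1$. Suppose a $(c,3K,\Delta)$-sensitive family exists. Apply Lemma 4.4 with $3K$ in place of $K$, so that (6) holds and $f(1)>0$.

Let $T=(1+\gamma)/\tau$ be the largest value of $W$, and put $F(t)=(f(t)-f(1))_+$. From $f(1)<Ef(W)\le(1-q)f(T)$ we get $F(T)\ge qf(1)$. Since $F$ is bounded and continuous, $F(t)/t^\alpha$ attains a positive maximum at some $t_*>1$.

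If $t_*\le\Delta^2$, then (6) gives
$$F(t_*)<EF(t_*W)\le F(t_*)EW^\alpha\le F(t_*),$$
which is impossible. So $t_*>\Delta^2$, and therefore $F(t_*)\ge qf(1)(\Delta^2/T)^\alpha$.

On the other hand, Lemma 4.4(a) gives
$$F(t_*)\le2F(t_*/4)+f(1)\le2^{1-2\alpha}F(t_*)+f(1).$$
Together these imply $q(\Delta^2/T)^\alpha\le(1-2^{1-2\alpha})^{-1}$, which fails for large $\Delta$. ∎
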